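\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Log-Gaussian limits for the crossings of many weakly correlated Stein and Ornstein--Uhlenbeck processes. Applications to the Poisson hypothesis for neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the marked point process of the spikes of $k\to\infty$ leaky integrate-and-fire neurons, with parameters in a compact set, which depend on each other only through shared input. It is observed in finitely many bins of width of order $1/k$, the scale on which independent neurons give a Poisson process. Suppose that the input correlations $\rho_{ij}$ are at most of order $1/\log k$, in the sense of exponential moments. We prove that the labelled spike counts are close in total variation to those of a log-Gaussian Cox process. To leading order its log-intensity has covariance $-\frac2\pi\rho_{ij}\log(|s-t|+1/k)$, whatever the leaks, drifts, thresholds and resets. Under the same assumption, the pooled counts are asymptotically Poisson if and only if the root mean square correlation is $o(1/\log k)$. For identical neurons with one common input, of arbitrary correlation $\rho$, the local limit is a Poisson process, a lognormal mixture of Poisson processes, or empty, according as $\rho\log k$ tends to zero, to a positive number, or to infinity. The results hold for Ornstein--Uhlenbeck networks and for Stein networks with jumps of size $o(k^{-1/2}\log^{-2}k)$.
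\end{abstract}
\end{frontmatter}

\section{Introduction}
The superposition of many independent sparse point processes is approximately Poisson. This is the Palm--Khintchine theorem \cite{Grig,DVJ}, and it is the usual reason for describing the input of a neuron by Poisson processes. Presynaptic neurons are not independent, since they share part of their own input. Their correlations are small, however, and the theorem is commonly applied all the same.

Tamborrino, Sacerdote and Jacobsen \cite{TSJ} use this argument to support a network of Stein neurons in which clusters of cells receive common Poisson inputs. For a fixed number of neurons, they study the weak convergence of its marked spike train to that of an Ornstein--Uhlenbeck (OU) network with correlated noise. Their model assumes that weakly correlated spike trains add up to a Poisson process, and it also produces weakly correlated spike trains. The assumption can therefore be tested within the model. How weak must the correlations of $k$ neurons be for their pooled train to be locally Poisson, and what replaces the Poisson process otherwise?

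The available results concern other regimes. For two neurons there are joint first passage laws \cite{STZ} and expansions to first order in the correlation \cite{Rocha,OBH}. Population counts under common input have been compared numerically with statistical models \cite{Leen}. Hambly, Petronilia, Reisinger and S\o jmark \cite{HPRS} prove a mean-field limit with common noise. It describes the cumulative activity on time scales of order one and does not resolve single spikes. Pooled independent trains are known to retain the autocorrelation of a single train \cite{Lindner,MRP}, which is again an effect on time scales of order one.

Our first goal is to find the law of the marked spike train on the time scale $1/k$. We take heterogeneous neurons with parameters in a compact set and no direct interactions. The input correlations $\rho_{ij}$ may have any pattern, provided that $|\rho_{ij}|\log k$ has bounded exponential moments over the pairs of neurons. In finitely many bins, the counts of all $k$ neurons are then close in total variation to those of an explicit log-Gaussian Cox process \cite{MSW} (Theorem \ref{main}). This holds for OU networks, and for Stein networks with jumps of size at most $1/n$ when $k\log^4k=o(n^2)$.

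Our second goal is to locate the boundary of the Poisson hypothesis. Under the same assumptions it holds exactly when the root mean square of the $\rho_{ij}$ is $o(1/\log k)$ (Theorem \ref{crit}). Thus vanishing correlations do not suffice, and correlations of opposite signs do not compensate each other. If instead all neurons share an input of variance much larger than $1/\log k$, a given bin is empty with probability tending to one, although its mean count is bounded away from zero (Theorem \ref{empty}).

The closest mathematical precedent known to us is the theory of Gaussian extremes. There Berman's condition, correlation times logarithm tending to zero, gives the same limit as independence \cite{Berman}, and the borderline case gives a lognormal mixture \cite{MY}. An exceedance is a half-space, whereas a spike is a path-dependent event at a fixed threshold. Here the logarithm arises because all time scales between $1/k$ and $1$ contribute equally. The kernel $t^{-1/2}$ responsible for this is known from linear response theory \cite{BCFA,LSG}. We show that at correlations of order $1/\log k$ the full response is the exponential of the linear one.

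Sections \ref{S2} and \ref{S3} define the networks and the Cox process. The results are stated in Section \ref{S4}, proved in Section \ref{S5} and interpreted in Section \ref{S6}.

\section{Stein and Ornstein--Uhlenbeck processes with many components}\label{S2}
For each $k$, let $\bm Z=(Z_1,\dots,Z_k)$ be a centred L\'evy process with $\Cov(Z_i(t),Z_j(t))=\rho_{ij}t$ and $\rho_{jj}=1$. The potential of neuron $j$ starts at $x_{0j}$ and obeys
\[
dX_j(t)=\Big(\Gamma_j-\frac{X_j(t)}{\theta_j}\Big)dt+\sqrt{\psi_{jj}}\,dZ_j(t).
\]
When $X_j$ crosses $B_j$, the neuron spikes and $X_j$ is reset to $r_{0j}$. The other potentials are unaffected. We write $N_j(I)$ for the number of spikes of neuron $j$ in $I$. Following \cite{TSJ}, we consider two kinds of input.

In an \emph{OU network}, $\bm Z$ is a Wiener process. Its correlation matrix $\bm R=(\rho_{ij})$ may be singular.

In a \emph{Stein network}, each nonempty $A\subset\{1,\dots,k\}$ carries Poisson processes $M_A^\pm$ with rates $\lambda_A^\pm\ge0$, all independent, and
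\[
\Gamma_jt+\sqrt{\psi_{jj}}\,Z_j(t)=\sum_{A\ni j}\big[a_+M_A^+(t)+a_-M_A^-(t)\big],\qquad 0<\pm a_\pm\le\frac1n .
\]
Thus $\rho_{ij}=\psi_{ij}/\sqrt{\psi_{ii}\psi_{jj}}$, where $\psi_{ij}=\sum_{A\ni i,j}(\lambda_A^+a_+^2+\lambda_A^-a_-^2)$.

All parameters may depend on $k$. We put $L=\log k$ and assume throughout:
\begin{itemize}
\item[(A1)] The vectors $(\theta_j,\Gamma_j,\psi_{jj},x_{0j},r_{0j},B_j)$ lie in a fixed compact subset of $\{\theta>0,\ \psi>0,\ x_0<B,\ r_0<B\}$.
\item[(A2)] For Stein networks, $kL^4/n^2\to0$.
\end{itemize}
Fix $0<t_0<T$ and $\kappa\ge1$. A \emph{bin} is an interval $I=(t,t+h]\subset[t_0,T]$ with $\kappa^{-1}\le kh\le\kappa$. Limits are taken as $k\to\infty$, and estimates are asserted for large $k$. The constants $c,C>0$ and the terms $o(\cdot)$ are uniform in the choice of neurons and bins. For a single neuron we drop the index and rescale the voltage so that $\psi=1$.

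The next lemma, proved in \ref{App}, transfers estimates from OU to Stein networks.

\begin{lemma}\label{couple}
There is a sequence $\delta_k=o(k^{-1/2}L^{-1})$ with the following properties.
\begin{itemize}
\item[(i)] For fixed $m$, the inputs $Z_i$ of any $m$ Stein neurons can be coupled with Wiener processes having the same correlations, so that they differ by at most $\delta_k$ on $[0,T]$, outside an event of probability $O(k^{-M})$ for every $M$.
\item[(ii)] Take an OU neuron with input $Z$ and a bin $I$. There is an event $E\in\sigma(Z)$ with $\Pp(E)=o(1/k)$, outside which all c\`adl\`ag inputs $z$ with $z(0)=0$ and $\sup_{[0,T]}|z-Z|\le\delta_k$ produce the same number of spikes in $I$.
\end{itemize}
\end{lemma}

\section{The pooled crossing process: preliminaries}\label{S3}
Pool the spikes of all neurons and mark each with the neuron that emitted it. We observe this marked process in a fixed number $d$ of disjoint bins $I_l=(t_l,t_l+h_l]$, which may be adjacent or far apart. The observation is the array
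\[
\bm N=\big(N_j(I_l)\big)_{j\le k,\,l\le d},\qquad\text{and we set}\quad p_{jl}=\Pp(N_j(I_l)\ge1).
\]
To the bin $I=(t,t+h]$ we attach the kernel
\[
b_I(s)=\sqrt{\frac{2}{\pi(t+h-s)}}\;\mathbf 1_{[0,t]}(s),
\]
and we write $b_l=b_{I_l}$. Direct integration gives, in $L^2[0,T]$,
\begin{equation}\label{cov}
\langle b_l,b_{l'}\rangle=\frac2\pi\log\frac1{|t_l-t_{l'}|+1/k}+O(1).
\end{equation}
Define the \emph{intensities}
\begin{equation}\label{q}
q_{jl}=p_{jl}\exp\Big(G_{jl}-\tfrac12\|b_l\|^2\Big),\qquad G_{jl}=\int b_l\,dZ_j .
\end{equation}
The \emph{log-Gaussian Cox array} $\bm\Pi$ is obtained by taking $\bm Z$ in \eqref{q} to be a Wiener process with correlation matrix $\bm R$, and then drawing conditionally independent Poisson variables with means $q_{jl}$. Its log-intensity has covariance $\rho_{ij}\langle b_l,b_{l'}\rangle$.

We call the network \emph{weakly correlated} if
\begin{itemize}
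\item[(A3)] $\displaystyle\sup_k\ k^{-2}\sum_{i\ne j}e^{\lambda|\rho_{ij}|L}<\infty$ for every $\lambda>0$.
\end{itemize}
This holds, for instance, if $\max_{i\ne j}|\rho_{ij}|=O(1/L)$. For a set $J$ of neurons, let $\rho(J)$ be the sum of $|\rho_{ij}|$ over the pairs in $J$. Bounding $\rho(J)$ by $|J|^2$ times its largest term, we get from (A3), for fixed $m,\lambda$ and all $K>0$,
\begin{equation}\label{ui}
\sum_{|J|=m}k^{\lambda\rho(J)}\le Ck^m,\qquad \sum_{|J|=m,\ L\rho(J)>K}k^{\lambda\rho(J)}\le Ce^{-K}k^m .
\end{equation}

We also need the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}. Let $(Z_1,\dots,Z_m)$ be a Wiener process with unit variances and correlations $\rho_{ij}$, and put $\bar\rho_i=\sum_{j\ne i}|\rho_{ij}|$. For nonnegative functionals $f_i$,
\begin{equation}\label{holder}
\E\prod_{i=1}^mf_i(Z_i)\le\prod_{i=1}^m\|f_i(Z_i)\|_{1+\bar\rho_i}.
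\end{equation}
Their hypothesis is the matrix inequality $(\rho_{ij})\le\operatorname{diag}(1+\bar\rho_i)$, which holds by diagonal dominance. The passage from Gaussian vectors to paths follows by martingale convergence.

Finally, an \emph{indicator} for $(j,l)$ is a $\{0,1\}$-valued function of $N_j(I_1),\dots,N_j(I_d)$ which equals $N_j(I_l)$ whenever these counts sum to at most one. An example is $\mathbf 1\{N_j(I_l)\ge1\}$.

\section{Main results on the marked point process}\label{S4}
The theorems rest on three lemmas, proved in Section \ref{S5}. Write $\mathcal E_W(f)=\exp(\int f\,dW-\frac12\|f\|^2)$. The first lemma says that a log-concave conditioning, seen through strong noise, looks like a deterministic drift.

\begin{lemma}\label{gauss}
Let $\omega,\beta$ be independent standard Wiener processes on $[0,T]$, let $0<\eps<\frac12$, and put $W=\sqrt\eps\,\omega+\sqrt{1-\eps}\,\beta$. Let $U$ be an almost sure limit of $[0,1]$-valued log-concave functions of finitely many values of $\omega$, with $p=\E U>0$. Define $\mu\in L^2[0,T]$ by $\E[U\int f\,d\omega]=p\langle f,\mu\rangle$ for all $f$. Then, for every functional $D$ of $\omega$ with $0\le D\le1$,
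\[
\E\Big|\E[DU\mid W]-\E[DU]\,\mathcal E_W(\sqrt\eps\mu)\Big|\le p\Big(\sqrt\eps+\eps\sqrt{8\log(1/p)}\Big).
\]
\end{lemma}

\begin{lemma}\label{single}
Take an OU neuron and a bin $I$, and let $p=\Pp(N(I)\ge1)$.
\begin{itemize}
\item[(i)] We have $c/k\le p\le C/k$. If $I'$ is a union of $d$ bins, then $\E[N(I')(N(I')-1)]\le C/k^2$.
\item[(ii)] Let the input be $Z=\sqrt\eps\,W+\sqrt{1-\eps}\,W'$, with $W,W'$ independent standard Wiener processes and $0<\eps<\frac12$. Then
\[
\E\Big|\Pp(N(I)\ge1\mid W)-p\,\mathcal E_W(\sqrt\eps\,b_I)\Big|\le\frac Ck\Big(\sqrt\eps+\eps\sqrt L+k^{-1/2}\Big).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{joint}
Fix $m$ and $K$. Take $m$ neurons, all Stein or all OU, and assign a bin $I_{l_i}$ to neuron $i$. Let each $\chi_i$ be either an indicator for $(i,l_i)$ or the intensity $q_{il_i}$.
\begin{itemize}
\item[(i)] If $|\rho_{ij}|\le K/L$ for all $i\ne j$, then
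\[
\E\prod_{i=1}^m\chi_i=\Big(\prod_{i=1}^mp_{il_i}\Big)\exp\Big(\sum_{i<j}\rho_{ij}\langle b_{l_i},b_{l_j}\rangle\Big)+o(k^{-m}).
\]
\item[(ii)] For arbitrary correlations, $\E\prod_i\chi_i\le C\prod_ik^{-1+e_i}$, where $e_i=\bar\rho_i/(1+\bar\rho_i)$ for an indicator and $e_i=\bar\rho_i/\pi$ for an intensity.
\end{itemize}
\end{lemma}

\begin{theorem}[Main theorem]\label{main}
For Stein or OU networks satisfying (A1)--(A3), and for any fixed number of disjoint bins,
\[
d_{TV}(\bm N,\bm\Pi)\to0 .
\]
\end{theorem}

\begin{theorem}\label{crit}
For Stein or OU networks satisfying (A1)--(A3), the following are equivalent.
\begin{itemize}
\item[(a)] $\displaystyle\frac{(\log k)^2}{k^2}\sum_{i\ne j}\rho_{ij}^2\to0$.
\item[(b)] For any fixed number of disjoint bins, the total variation distance between $\bm N$ and an array of independent Poisson variables with means $p_{jl}$ tends to zero.
\item[(c)] For some sequence of bins $I$, the total variation distance between $\sum_jN_j(I)$ and some Poisson law tends to zero.
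\end{itemize}
\end{theorem}

\begin{theorem}\label{empty}
Assume (A1) and (A2). Suppose that all the inputs $\sqrt{\psi_{jj}}Z_j$ contain the same summand, independent of the remaining input and with variance $v_k$ per unit time. In an OU network it is a Wiener process, and in a Stein network it is the input of the cluster $\{1,\dots,k\}$. If $v_k\log k\to\infty$, then for every sequence of bins
\[
\Pp\Big(\sum_jN_j(I)\ge1\Big)\to0,\qquad\text{while}\qquad\E\sum_jN_j(I)\ge c .
\]
\end{theorem}

\begin{remark}
Condition (A3) restricts only the pairwise correlations. A neuron may share all of its input with other neurons, so no conditional independence is assumed.
\end{remark}

\section{Proof of the main results}\label{S5}
The letter $\zeta$ denotes a standard Gaussian variable or vector.

\begin{proof}[Proof of Lemma \ref{gauss}]
Both sides of the inequality are continuous under $L^2$ convergence of $U$ and $D$. We may therefore suppose that they depend on finitely many normalized increments, and regard $\omega,\beta,W$ as Gaussian vectors with standard law $\gamma$. Let $Q=p^{-1}U\cdot\Pp$.

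We first show that, for square integrable $D$,
\begin{equation}\label{maxcor}
\Var_Q\E_Q[D\mid W]\le\eps\Var_QD .
\end{equation}
This bound is known, see \cite{KO}. For bounded $\varphi$, put $v(x)=\E\varphi(\sqrt\eps x+\sqrt{1-\eps}\beta)$. Gaussian integration by parts and Bessel's inequality give $|\nabla v(\omega)|^2\le\frac\eps{1-\eps}\Var(\varphi(W)\mid\omega)$. Since $U$ is log-concave, the law of $\omega$ under $Q$ satisfies the Poincar\'e inequality with constant one \cite{BL}. Hence
\[
\Var_Qv\le\frac\eps{1-\eps}\big(\Var_Q\varphi-\Var_Qv\big),
\]
that is, $\Var_Qv\le\eps\Var_Q\varphi$. Passing to the adjoint operator gives \eqref{maxcor}.

Let $u_s(w)=\E U(\sqrt s\,w+\sqrt{1-s}\,\zeta)$ and $Q_s=p^{-1}u_s\gamma$. Under $Q$, the vector $W$ has law $Q_\eps$ and mean $\sqrt\eps\mu$. Since $\E[DU\mid W]=u_\eps(W)\E_Q[D\mid W]$, \eqref{maxcor} gives
\begin{equation}\label{dropD}
\E\big|\E[DU\mid W]-\E[DU]\,u_\eps(W)/p\big|\le p\sqrt\eps .
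\end{equation}

The function $u=u_{1/2}$ is log-concave by Pr\'ekopa's theorem, see \cite{BL}. The vector $\nabla\log u(w)$ is the mean of the probability measure with density $U((w+\cdot)/\sqrt2)/u(w)$ with respect to $\gamma$. The squared mean of a measure is at most twice its entropy relative to $\gamma$, so $|\nabla\log u|^2\le2\log(1/u)$. By concavity of $x\log(1/x)$,
\[
\int|\nabla\log u|^2\,dQ_{1/2}\le2\log(1/p).
\]
Let $V$ have law $Q_{1/2}$ and put $V'=\sqrt{2\eps}\,V+\sqrt{1-2\eps}\,\zeta$, with $\zeta$ independent of $V$. Then $V'$ has law $Q_\eps$, and differentiating $u_\eps(w)=\E u(\sqrt{2\eps}\,w+\sqrt{1-2\eps}\,\zeta)$ gives
\[
\nabla\log u_\eps(V')=\sqrt{2\eps}\;\E[\nabla\log u(V)\mid V'].
\]
The left side has mean $\sqrt\eps\mu$, by integration by parts. Apply \eqref{maxcor} to each coordinate, with $u$ and $2\eps$ in place of $U$ and $\eps$:
\[
\int|\nabla\log u_\eps-\sqrt\eps\mu|^2\,dQ_\eps\le8\eps^2\log(1/p).
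\]
This integral is the Fisher information of $Q_\eps$ relative to $\gamma$ shifted by $\sqrt\eps\mu$. The logarithmic Sobolev inequality \cite{Gross} and Pinsker's inequality give
\[
\E|u_\eps(W)/p-\mathcal E_W(\sqrt\eps\mu)|\le\eps\sqrt{8\log(1/p)}.
\]
Together with \eqref{dropD}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{single}]
Let $\tau_m$ be the time of the $m$th spike. For a given $m$, put
\[
F(s)=\Gamma-X(s)/\theta,\qquad\omega(s)=Z(s)+\int_0^{s\wedge\tau_m}F(u)\,du .
\]
For $i\le m$, $\tau_i$ is the first passage time of $\omega$ through $\ell_i=B-x_0+(i-1)(B-r_0)$. Up to $\tau_m$, $F$ is a nonanticipating functional of $\omega$ with $|F(s)|\le C(m+|\omega(s)|)$. By Girsanov's theorem, the law of $\omega$ on $[0,T]$ has a density with respect to Wiener measure $\Pp_0$. Let $\Phi(x)=\Gamma x-x^2/(2\theta)$. By It\^o's formula, on $\{\tau_m\le T\}$ this density is
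\begin{equation}\label{D}
D_m=\exp\Big(m\Phi(B)-\Phi(x_0)-(m-1)\Phi(r_0)+\frac{\tau_m}{2\theta}-\frac12\int_0^{\tau_m}F^2\Big)\le e^{Cm}.
\end{equation}
Under $\Pp_0$, the density of $\tau_m$ satisfies
\[
g_m(u)=\ell_m(2\pi u^3)^{-1/2}e^{-\ell_m^2/2u}\le Ce^{-cm^2},\qquad0<u\le T .
\]
Given $\tau_m=u$, the process $\ell_m-\omega(u-v)$, $0\le v\le u$, is a three-dimensional Bessel bridge from $0$ to $\ell_m$ \cite{Williams}.

Summing over $m$, we see that the mean firing rate is bounded on $(0,T]$. The same holds when $x_0=r_0$, and the strong Markov property gives both upper bounds in (i). Jensen's inequality gives $\E_0[D_1\mid\tau_1=u]\ge c$, and so $p\ge\Pp(\tau_1\in I)\ge c/k$.

For (ii), write $\nu\approx\nu'$ for two measures on $C[0,T]$ if the total variation norm of their difference is at most $Ce^{-cm^2}h(\sqrt\eps+\eps\sqrt L+\sqrt h)$. Factors $e^{Cm}$ can be absorbed in this bound. Let $\mathcal N(f)$ be Wiener measure with drift $f$, and recall that $\|\mathcal N(f)-\mathcal N(f')\|\le\|f-f'\|_{L^2}$. It suffices to prove that
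\begin{equation}\label{goal}
\Pp(\tau_m\in I,\ W\in\cdot)\approx c_m\,\mathcal N(\sqrt\eps\,b_I)
\end{equation}
for some constants $c_m$. Indeed, we can then sum over $m$, replace $N(I)$ by $\mathbf 1\{N(I)\ge1\}$ using (i), and replace $\sum c_m$ by $p$ by comparing total masses.

\emph{Step 1: removing the leak.} We have $W=\sqrt\eps Z+\sqrt{1-\eps}\beta$, where $\beta=\sqrt{1-\eps}W-\sqrt\eps W'$ is independent of $Z$. Given $Z$, replacing $Z$ by $\omega$ in this formula changes the law of $W$ by at most $(2\eps\int_0^{\tau_m}F^2)^{1/2}$ in norm. By \eqref{D}, $D_m(\int_0^{\tau_m}F^2)^{1/2}\le e^{Cm}$. Therefore
\[
\Pp(\tau_m\in I,\ W\in\cdot)\approx\E_0[D_m;\ \tau_m\in I,\ W\in\cdot\,].
\]
Under $\Pp_0$ we take $\omega,\beta$ independent and $W=\sqrt\eps\omega+\sqrt{1-\eps}\beta$.

\emph{Step 2: removing the input inside the bin.} On $\{\tau_m>t\}$, define $D$ by \eqref{D} with $t$ in place of $\tau_m$, and put $D=0$ elsewhere. On $\{\tau_m\in I\}$ we have $|D_m-D|\le e^{Cm}h(1+\sup_{[0,T]}\omega^2)$. By the Cauchy--Schwarz inequality, we may replace $D_m$ by $D$.

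Let $\mathcal F_t$ be generated by $\omega,\beta$ up to time $t$, and put
\[
U=\Pp_0(\tau_m\in I\mid\mathcal F_t)=\mathbf 1\Big\{\sup_{[0,t]}\omega<\ell_m\Big\}\,H\Big(\frac{\ell_m-\omega(t)}{\sqrt h}\Big),\qquad H(x)=2\Pp(\zeta>x).
\]
Apply \eqref{maxcor}, for Wiener measure itself, to the increments after $t$. It shows that $\Pp_0(\tau_m\in I\mid\mathcal F_t,W)$ has conditional variance at most $\eps U$ given $\mathcal F_t$. Thus replacing $\mathbf 1\{\tau_m\in I\}$ by $U$ costs at most $e^{Cm}\sqrt\eps\,\E_0\sqrt U$. The reflection principle and the bound $H(x)\le e^{-x^2/2}$ for $x\ge0$ give
\[
\E_0\sqrt U\le C\int_0^\infty\ell_mx\,e^{-(\ell_m-x)^2/2t}e^{-x^2/4h}\,dx\le Che^{-cm^2}.
\]
So the left side of \eqref{goal} is $\approx\E_0[DU;\ W\in\cdot\,]$.

\emph{Step 3: log-concavity.} The function $H$ is log-concave. Restricting the supremum in $U$ to finite grids containing $t$, we see that Lemma \ref{gauss} applies to $U$ and $e^{-Cm}D$. Since $\E_0U\le Che^{-cm^2}$, it gives
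\[
\E_0[DU;\ W\in\cdot\,]\approx\E_0[DU]\,\mathcal N(\sqrt\eps\mu),
\]
where $\mu(s)=\frac d{ds}\E_0[\omega(s)\mid\tau_m\in I]$ for $s<t$, and $\mu(s)=0$ for $s>t$.

\emph{Step 4: computing the drift.} The Bessel bridge is the norm of a three-dimensional Brownian bridge from $0$ to $\ell_m\bm e$, with $\bm e$ a unit vector. Hence $\E_0[\omega(s)\mid\tau_m=u]=\ell_m-\phi_u(u-s)$, where
\[
\phi_u(v)=\E\Big|\frac{\ell_mv}u\bm e+\varsigma\zeta\Big|,\qquad\varsigma^2=\frac{v(u-v)}u .
\]
Put $y=\ell_mv/(u\varsigma)$. The derivative of this expectation with respect to the coefficient of $\bm e$ lies in $[-1,1]$. Its derivative with respect to $\varsigma$ is $2\E|y\bm e+\zeta|^{-1}=2\Pp(|\zeta_1|\le y)/y$. Consequently
\[
\phi_u'(v)=\frac{u-2v}{\ell_mv}\,\Pp(|\zeta_1|\le y)+O(m)=\sqrt{\frac2{\pi v}}+O(m^2),\qquad0<v<u .
\]
For $v\le u/2$, the second equality follows from $\Pp(|\zeta_1|\le y)=\sqrt{2/\pi}\,y+O(y^3)$ and $y=(\ell_m\sqrt v/u)(1+O(v))$. For $v>u/2$, both explicit terms are bounded.

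For $u\in I$, the squared $L^2[0,t]$ distance between $(u-s)^{-1/2}$ and $(t+h-s)^{-1/2}$ is at most $\log(h/(u-t))$. Averaging over $u$, we obtain
\[
\E_0[U]\,\|\mu-b_I\|\le C\int_Ig_m(u)\Big(m^2+\sqrt{\log\tfrac h{u-t}}\Big)du\le Che^{-cm^2}.
\]
We may therefore replace $\mu$ by $b_I$ in Step 3, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{joint}]
Consider OU neurons first. By Lemma \ref{single}(i) and \eqref{cov}, the $L^{1+x}$ norm of an indicator is at most $Ck^{-1/(1+x)}$, and that of an intensity is at most $Ck^{-1+x/\pi}$, for $0\le x\le m$. So (ii) follows from \eqref{holder}.

For (i), take $\eps=mK/L$. The matrix with unit diagonal and off-diagonal entries $\rho_{ij}/\eps$ is diagonally dominant, so it is the correlation matrix of a Wiener process $\bm W$. We can write $Z_i=\sqrt\eps W_i+\sqrt{1-\eps}W_i'$, with the $W_i'$ independent of each other and of $\bm W$. The $\chi_i$ are then independent given $\bm W$. Consider
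\[
k\big(\E[\chi_i\mid\bm W]-p_{il_i}\mathcal E_{W_i}(\sqrt\eps\,b_{l_i})\big).
\]
For an intensity this is zero. For an indicator it tends to zero in $L^1$ by Lemma \ref{single}, because $\eps\sqrt L\to0$. Each of its two terms is bounded in $L^{m+1}$. For the second this follows from $\eps L=O(1)$, and for the first from (ii), applied to $m+1$ copies of the neuron with mutual correlation $\eps$. The difference therefore tends to zero in $L^m$. Now (i) follows from H\"older's inequality and
\[
\E\prod_i\mathcal E_{W_i}(\sqrt\eps\,b_{l_i})=\exp\Big(\sum_{i<j}\rho_{ij}\langle b_{l_i},b_{l_j}\rangle\Big).
\]

For Stein neurons, use the coupling of Lemma \ref{couple}. With $m=1$ it shows that the two values of $p_{jl}$ differ by $o(1/k)$. In particular $c/k\le p_{jl}\le C/k$, and a Stein neuron fires more than once in the $d$ bins with probability $o(1/k)$.

The jumps of $\int b_l\,dZ_i$ are $O(\sqrt k/n)=o(1)$, so its exponential moments grow at most polynomially in $k$. The event on which the coupling fails thus contributes $O(k^{-M})$ for every $M$. Outside that event, integration by parts shows that the two values of $G_{il}$ differ by $O(\delta_k\sqrt k)=o(1)$, so the two intensities have ratio $1+o(1)$. Also, the two indicators agree outside an event $E_i$ of probability $o(1/k)$ determined by the $i$th Wiener input.

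To obtain (ii), bound each Stein indicator by the maximum of the OU indicator and $\mathbf 1_{E_i}$, and apply \eqref{holder}. In the setting of (i), the exponents in \eqref{holder} are $1+O(1/L)$, and $\|\mathbf 1_{E_i}\|_{1+O(1/L)}=o(1/k)$. Hence the Stein and OU expectations differ by $o(k^{-m})$.
\end{proof}

Moments do not determine a lognormal law, so Lemma \ref{joint} alone does not identify the limit. We shall freeze most of the input and compare \emph{conditional} moments. The second moment computation resembles the $L^2$ theory of multiplicative chaos \cite{Kahane}, and it uses $2/\pi<1$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\xi_{jl}=1$ if neuron $j$ fires exactly once in the $d$ bins and does so in $I_l$, and let $\xi_{jl}=0$ otherwise. The arrays $(\xi_{jl})$ and $\bm N$ agree with probability tending to one. Put $\Xi=\{(j,l):\xi_{jl}=1\}$. Below, $S$ and $S'$ range over sets of pairs $(j,l)$ in which no neuron occurs twice, and $\xi_S,q_S,p_S$ denote products over $S$. In Steps 1 and 2, $q$ is computed from the input of the network itself.

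\emph{Step 1: conditional moments.} Let $\eta=L^{-1/2}$. Split $\bm Z$ into two independent parts carrying the fractions $1-\eta$ and $\eta$ of its covariance. For Stein networks this is done by thinning each Poisson process. Let $\mathcal H$ be generated by the first part. We claim that, for fixed $m$ and uniformly over deterministic weights $|w(S)|\le1$,
\begin{equation}\label{Delta}
\Delta_m(w):=\sum_{|S|=m}w(S)\big(\E[\xi_S\mid\mathcal H]-q_S\big)\to0\quad\text{in }L^2 .
\end{equation}
Resample the second part twice, independently, and let $\xi',\xi''$ be the resulting indicators. Then
\[
\E\Delta_m(w)^2\le\sum_{|S|=|S'|=m}\Big|\E[\xi'_S\xi''_{S'}]-\E[\xi'_Sq_{S'}]-\E[q_S\xi''_{S'}]+\E[q_Sq_{S'}]\Big| .
\]
Each expectation is covered by Lemma \ref{joint}, for an auxiliary network of $2m$ neurons. In the first three, correlations between $S$ and $S'$ are multiplied by $1-\eta$. Let $J$ be the set of neurons occurring in $S\cup S'$, so that $r=2m-|J|$ neurons occur in both.

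If $r=0$ and $L\rho(J)\le K$, the four expectations agree up to $o(k^{-2m})$, by Lemma \ref{joint}(i) and $\eta\to0$. These terms sum to $o(1)$ for each $K$.

For the other terms we use Lemma \ref{joint}(ii). For a given factor, let $x$ be the part of $\bar\rho_i$ coming from different neurons. If the neuron occurs once, then $e_i\le x$. If it occurs twice, then
\[
e_i\le\max\Big(\frac{1-\eta}{2-\eta},\frac1\pi\Big)+x\le\frac12-\frac\eta4+x .
\]
Hence each expectation is at most $Ck^{-|J|}k^{-r\eta/2}k^{8\rho(J)}$. By \eqref{ui}, the terms with $r\ge1$ sum to $O(k^{-\eta/2})=o(1)$, and those with $r=0$ and $L\rho(J)>K$ sum to at most $Ce^{-K}$. Letting $K\to\infty$ proves \eqref{Delta}.

\emph{Step 2: from conditional moments to laws.} Put $\Lambda_j=\sum_lq_{jl}$ and $\Lambda=\sum_j\Lambda_j$. Lemma \ref{joint}(ii) gives
\[
\E\Lambda\le C,\qquad\E\sum_j\Lambda_j^2\le Ck^{2/\pi-1}\to0 .
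\]
In particular, the event $\{\max_j\Lambda_j\le1\}$ has probability tending to one. On it, build a set $\Xi^*$ by letting each neuron $j$ independently choose $(j,l)$ with probability $q_{jl}$, or nothing with probability $1-\Lambda_j$. Off it, let $\Xi^*$ be empty. Such a choice is within total variation distance $\Lambda_j^2$ of independent Poisson counts with means $q_{jl}$. So $\Xi^*$ is asymptotically equal in total variation to the Cox array with intensities $q$.

Let $\varphi$ be any function of sets with values in $[0,1]$. By M\"obius inversion, $\varphi(\Xi)=\sum_{S\subset\Xi}w(S)$ with $|w(S)|\le2^{|S|}$. Moreover
\begin{equation}\label{taylor}
\Big|\varphi(\Xi)-\sum_{S\subset\Xi,\ |S|<M}w(S)\Big|\le2^M\binom{|\Xi|}M .
\end{equation}
To see this, order $\Xi$ and group the omitted sets by their first $M$ elements. Each group sums to an $M$th difference of $\varphi$, which is at most $2^M$ in modulus. Apply \eqref{taylor} to $\Xi$ and to $\Xi^*$. On $\{\max_j\Lambda_j\le1\}$ we find
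\[
\big|\E[\varphi(\Xi)\mid\mathcal H]-\E[\varphi(\Xi^*)\mid q]\big|\le\sum_{m<M}|\Delta_m(w)|+2^M|\Delta_M(1)|+\frac{2(2\Lambda)^M}{M!}.
\]
Let $k\to\infty$ and then $M\to\infty$. By \eqref{Delta} and the tightness of $\Lambda$, the left side tends to zero in probability, uniformly in $\varphi$. As it is bounded by one, $d_{TV}(\Xi,\Xi^*)\to0$. This proves the theorem for OU networks.

\emph{Step 3: Gaussian intensities for Stein networks.} We use Lindeberg's replacement method. Both Cox arrays have bounded mean total count. It thus suffices to test with functions $0\le\varphi\le1$ that vanish when the total count exceeds a fixed $M$. Let $f(G)$ be the expectation of $\varphi$ for independent Poisson counts with means \eqref{q}. This is a smooth function of $G\in\mathbb R^{kd}$ with bounded derivatives.

Let $v\in\mathbb R^{kd}$ be supported on the neurons of a cluster $A$, and put $\Lambda_A=\sum_{j\in A}\Lambda_j$. Consider an array with at most $M$ spikes, $n_A$ of them in $A$, and let $P$ be its probability given $G$. Differentiation gives $|\partial_v^3P|\le C\|v\|_\infty^3(n_A+\Lambda_A)(1+M+\Lambda)^2P$. Summing over the arrays,
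\[
|\partial_v^3f|\le C_M\|v\|_\infty^3\Lambda_A(1+\Lambda)^{M+2}e^{-\Lambda}\le C_M\|v\|_\infty^3\,\Lambda_A/\Lambda .
\]
A jump of $M_A^\pm$ at time $s$ moves $G$ by such a vector, with $\|v\|_\infty\le C|a_\pm|b_*(s)\le1$, where $b_*=\max_lb_l$. Along the jump, $\Lambda_A/\Lambda$ changes by a bounded factor. By Taylor's formula, the Poisson and Wiener generators at time $s$, applied to $f$, differ by at most
\[
C_Mb_*(s)^3\sum_j\frac{\Lambda_j}\Lambda\sum_{A\ni j,\,\pm}\lambda_A^\pm|a_\pm|^3\le\frac{C_M\,b_*(s)^3}n .
\]
Use the Poisson input before time $s$ and the Wiener input after it, and let $s$ run from $0$ to $T$. Then $\E f(G)$ changes by at most $C_Mn^{-1}\int b_*^3\le C_M\sqrt k/n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Assume (a). For fixed $m$ and every $K>0$, all but $o(k^m)$ sets $J$ of size $m$ satisfy $L\rho(J)\le K$. Lemma \ref{joint} and \eqref{ui} then give $\sum_{|S|=m}|\E\xi_S-p_S|\to0$. Step 2 above, with $\mathcal H$ trivial and $q$ replaced by $p$, yields (b). Clearly (b) implies (c).

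Assume (c), take $d=1$, and write $p_j=p_{j1}$ and $V=\|b_I\|^2=\frac2\pi L+O(1)$. By Lemma \ref{joint}(ii) and \eqref{ui}, all moments of $|\Xi|$ are bounded. So (c) forces $\Var|\Xi|-\E|\Xi|\to0$. On the other hand, Lemma \ref{joint} and \eqref{ui} give
\[
\Var|\Xi|-\E|\Xi|=\sum_{i,j}p_ip_j\big(e^{V\rho_{ij}}-1\big)+o(1).
\]
We have included the diagonal terms, whose sum is $O(k^{2/\pi-1})$. Expand the exponential. Every entrywise power of $\bm R$ is positive semidefinite by Schur's theorem, so every order makes a nonnegative contribution. The second order is
\[
\frac{V^2}2\sum_{i,j}p_ip_j\rho_{ij}^2\ge c\,\frac{L^2}{k^2}\sum_{i\ne j}\rho_{ij}^2,
\]
and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{empty}]
The bound on the mean follows from $p_j\ge c/k$. Fix $K$, and split off from the common input an independent part $\mathcal C$ with variance $K/L$ per unit time. Put $\eps_j=K/(L\psi_{jj})$.

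In an OU network, $\mathcal C=\sqrt{K/L}\,W$ for a standard Wiener process $W$. By Lemma \ref{single}(ii), up to an error tending to zero in $L^1$,
\begin{equation}\label{sup}
\sum_j\Pp(N_j(I)\ge1\mid\mathcal C)=\sum_jp_je^{s_j\zeta-s_j^2/2},
\end{equation}
where $\zeta=\int b_I\,dW/\|b_I\|$ and $s_j^2=\eps_j\|b_I\|^2\ge cK$.

In a Stein network, couple $\mathcal C$ with $\sqrt{K/L}\,W$ as in the proof of Lemma \ref{couple}(i). For each $j$ separately, couple the rest of its input independently of $(\mathcal C,W)$. The Stein and OU firing events differ with probability $o(1/k)$. Conditioning on $(\mathcal C,W)$ gives \eqref{sup} again.

On $\{\zeta\le\sqrt{cK}/4\}$, the right side of \eqref{sup} is at most $Ce^{-cK/4}$. By the conditional union bound,
\[
\limsup_k\Pp\Big(\sum_jN_j(I)\ge1\Big)\le\Pp(\zeta>\sqrt{cK}/4)+Ce^{-cK/4}.
\]
Now let $K\to\infty$.
\end{proof}

\section{Application to neural network modeling}\label{S6}
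\subsection{A homogeneous population with one common input}
Take identical neurons with fixed parameters. Each has a private input, and all share one common input which produces the correlation $\rho_k$. Let $\nu(t)$ be the mean firing rate of the corresponding OU neuron. It is a sum of convolutions of continuous first passage densities, which converges locally uniformly by \eqref{D}, so it is continuous.

\begin{corollary}\label{cor}
Consider such an OU network, or such a Stein network satisfying (A2). Suppose that $\rho_k\log k\to\alpha\in[0,\infty]$. Fix $t>0$ and map each pooled spike time $\tau$ to $k(\tau-t)$.
\begin{itemize}
\item[(i)] If $\alpha<\infty$, the resulting point process converges in law to a mixed Poisson process with intensity
\[
\Lambda_t=\nu(t)\exp\Big(\sqrt{2\alpha/\pi}\,\zeta-\alpha/\pi\Big).
\]
The limit is Poisson exactly when $\alpha=0$.
\item[(ii)] If $\alpha=\infty$, it converges in law to the empty process.
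\item[(iii)] If $\alpha<\infty$ and $[t_0,T]$ is cut into consecutive bins of width $1/k$, the fraction of bins with exactly $i$ spikes converges in probability to
\[
\frac1{T-t_0}\int_{t_0}^T\E\Big[e^{-\Lambda_s}\frac{\Lambda_s^i}{i!}\Big]ds .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (ii) is Theorem \ref{empty}. For $\alpha<\infty$, apply Theorem \ref{main}, writing the Wiener process that defines $\bm\Pi$ as $\sqrt{\rho_k}W+\sqrt{1-\rho_k}W_j'$. The average over $j$ of $\mathcal E_{W_j'}(\sqrt{1-\rho_k}\,b_l)$ has mean one and variance $O(k^{2/\pi-1})$. Hence, in probability,
\[
\sum_jq_{jl}-kh_l\,\nu(t_l)\,\mathcal E_W(\sqrt{\rho_k}\,b_l)\to0 .
\]
By \eqref{cov}, $\rho_k\langle b_l,b_{l'}\rangle\to2\alpha/\pi$ for bins at distance $O(1/k)$. Such bins share one lognormal factor, which gives (i). For bins at a fixed positive distance the limit is zero, so their counts become independent. Dominated convergence and Chebyshev's inequality give (iii).
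\end{proof}

Part (iii) shows that the departure from Poisson statistics is visible in a single recording.

\subsection{Statistical models of dependent spike trains}
Poisson neurons whose rate is the exponential of a Gaussian process are a convenient model of correlated spike trains \cite{KS}. Approximate reductions of integrate-and-fire neurons to a linear filter followed by a nonlinearity are also in use \cite{OB}. Under (A1)--(A3), and in finitely many bins of width of order $1/k$, Theorem \ref{main} derives such a model from the membrane dynamics. The nonlinearity is the exponential, and the filter is $\sqrt{2/(\pi s)}$, cut off at the bin width. The single-neuron parameters enter only through the firing probabilities $p_{jl}$, and the pattern of clusters enters the log-intensity only through $\bm R$.

Cortical networks can have correlations of both signs with an average near zero \cite{Renart}. Such a balance does not make the pooled train Poisson. For example, split an OU network into two equal groups, with correlation $\alpha/\log k$ within groups and $-\alpha/\log k$ between them, where $\alpha>0$. The mean correlation is $O(1/(k\log k))$ and (A3) holds, but condition (a) of Theorem \ref{crit} fails.

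\subsection{Discussion}
For the networks considered here, the correlations that can be neglected in the Palm--Khintchine argument are measured against $1/\log k$. With $k=10^4$ and $\rho=0.1$, the limit formula gives a log-intensity variance of about $0.6$, and about $1.8$ times as many coincident pairs as for independent neurons. These figures are only indicative, since our relative error bound in Lemma \ref{single} is of order $(\log k)^{-1/2}$ in this regime.

Three questions are left open. We have not treated direct synaptic interactions. Outside (A3) we cover only the situation of Theorem \ref{empty}. Finally, (A2) stops a logarithmic factor short of $k\asymp n^2$, the size at which the pooled output has a rate of the same order as the input of one Stein neuron.

\appendix
\section{Proofs of Section \ref{S2}}\label{App}
\begin{proof}[Proof of Lemma \ref{couple}]
By (A2), we can choose $\delta=\delta_k$ with $\delta n/\log(nk)\to\infty$ and $\delta\sqrt k\,L\to0$.

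(i) Merge the inputs of equal sign that reach the same subset of the $m$ neurons. This leaves at most $2^{m+1}$ independent Poisson processes, each with an amplitude $a$ and a rate $\lambda\le C/a^2$. The Koml\'os--Major--Tusn\'ady theorem \cite[Section 7.5]{EK} couples a compensated Poisson process of rate $\lambda$ with a Wiener process of the same variance. Their distance on $[0,T]$ exceeds $C\log(2+\lambda T)+x$ with probability at most $Ce^{-cx}$. Couple each process independently, multiply by its amplitude, and take $x=c\delta n$.

(ii) Call the inputs $z$ in the statement \emph{admissible}. A small change of input can move one spike a long way, and with it all later spikes. We keep track of the possibilities by a tree.

\emph{Levels.} Put
\[
V_z(s)=x_0-B+\int_0^se^{u/\theta}\big[(\Gamma-B/\theta)\,du+dz(u)\big],\qquad V=V_Z,
\]
where the integral is defined by parts. Let $S(\ell)=\inf\{s:V(s)>\ell\}$. The $m$th spike time $\tau_m^z$ is the first passage time of $V_z$ above $\ell_m^z$, where
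\[
\ell_1^z=0,\qquad\ell_{m+1}^z=V_z(\tau_m^z)+(B-r_0)e^{\tau_m^z/\theta}.
\]
On $[0,T]$, both $|V_z-V|$ and the overshoots $V_z(\tau_m^z)-\ell_m^z$ are at most $C_0\delta$. Successive levels differ by at least $B-r_0$, and $\sup_{[0,T]}V$ has Gaussian tails. So we can choose $m_0=O(\sqrt L)$ such that, outside an event $E_0\in\sigma(Z)$ of probability $o(1/k)$, no admissible input gives more than $m_0$ spikes in $[0,T]$. Let $w=C_1m_0\delta$, with $C_1$ large. Then $m_0w=o(\sqrt h)$.

\emph{The tree.} There are at most $m_0$ generations, and the first consists of a root with level $0$. For a node with level $\ell$, let $\sigma_0$ be the first time at which $V\ge\ell-w$, and let $\sigma_{i+1}$ be the first such time in $[\sigma_i+\delta,\infty)$. Each $i$ with $\sigma_i\le S(\ell+w)\wedge T$ gives a child with level $\ell+(B-r_0)e^{\sigma_i/\theta}$.

Suppose that $|\ell_m^z-\ell|\le w-C_0\delta$ and $\tau_m^z\le T$. Then $V(\tau_m^z)\ge\ell-w$ and $\tau_m^z\le S(\ell+w)$. Thus $\tau_m^z\in[\sigma_i,\sigma_i+\delta)$ for some child, whose level is within $|\ell_m^z-\ell|+C\delta$ of $\ell_{m+1}^z$. If $C_1$ is large, induction shows that every admissible input follows a line of descent, with level errors at most $w-C_0\delta$.

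Call a node \emph{possible} if $V(s)\ge\ell-w$ for some $s\in I$ with $s\le S(\ell+w)$. Call it \emph{certain} if $\sigma_0>t$ and $S(\ell+w)<t+h$. A spike in $I$ comes from a possible node. Every input that reaches a certain node has the corresponding spike in $I$.

\emph{Estimates for one node.} The passage of $V$ above a level is the passage of an OU process above $B$. Since $\Phi$ is bounded above, the computation behind \eqref{D} shows that the law of this OU process on $[0,T+1]$ is at most $C$ times Wiener measure, for starting points in a bounded set. From distance $y\le C$, its passage time therefore satisfies, for $v\le T+1$,
\begin{equation}\label{fpt}
\text{density at }v\ \le\ Cyv^{-3/2}e^{-y^2/2v},\qquad\text{tail at }v\ \le\ Cyv^{-1/2}.
\end{equation}
Condition on the past at time $S(\ell'+w)\wedge T$, where $\ell'$ is the level of the parent, or at time $0$ for the root. The level of the node and the offspring of all its ancestors are then known. If this time is $T$, the node is not possible and has no children. Otherwise $\ell\pm w$ lie above $V$ at a distance in $[c,C]$, so $\sigma_0$ and $S(\ell+w)$ have bounded densities on $[0,T+1]$.

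From any position in $[\ell-w,\ell+w]$, $V$ passes $\ell+w$ within time $h$ with probability at least $\frac12$, by \eqref{fpt}. Hence
\[
\Pp(\text{possible})\le2\Pp\big(t\le S(\ell+w)\le t+2h\big)\le Ch .
\]
In the same way, applying \eqref{fpt} at time $\sigma_0$,
\begin{align*}
\Pp(\text{possible, not certain})&\le2\Pp\big(\sigma_0\le t\le S(\ell+w)\le t+2h\big)\\
&\qquad+\Pp\big(t<\sigma_0\le t+h\le S(\ell+w)\big)\\
&\le Cw\int_0^\infty v^{-3/2}(v\wedge2h)\,dv+Cw\int_0^hv^{-1/2}dv\\
&\le Cw\sqrt h .
\end{align*}
Finally, the node has more than $i$ children with probability at most $\vartheta^i$, where $\vartheta=Cw/\sqrt\delta$. Note that $m_0^2\vartheta\to0$.

\emph{Conclusion.} Call a node \emph{irregular} if one of its strict ancestors has at least two children. The number of children has conditional mean at most $(1-\vartheta)^{-1}$, of which at most $C\vartheta$ comes from values above one. So the expected number of irregular nodes is at most $\sum_{m\le m_0}Cm\vartheta(1-\vartheta)^{-m}\le Cm_0^2\vartheta$. A regular node is alone in its generation.

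Let $E$ be the event that $E_0$ occurs, or some irregular node is possible, or some regular node is possible but not certain. Then
\[
\Pp(E)\le o(1/k)+Cm_0^2\vartheta h+Cm_0w\sqrt h=o(1/k).
\]
Outside $E$, suppose that the $m$th spike of one admissible input lies in $I$. Its node is then regular and certain, and $V$ passes $\ell+w$ before $t+h$ for this node and all its ancestors. Every admissible input therefore follows the same line of descent and has its $m$th spike in $I$.
\end{proof}

\end{document}
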